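# Removable singularities for metric regularity and bounded Lagrange multipliers, with an application to equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask on which sets a uniform bound for Lagrange multipliers, or for a modulus of metric regularity, can be left unchecked. Consider a multifunction from $\mathbb R^n$ to $\mathbb R^m$, $m\ge2$, with locally closed graph, and a subset $E$ of the graph with dense complement. We prove that a bound on the regularity modulus outside $E$ extends to $E$, with the same constant, whenever $E$ is purely $(m-1)$-unrectifiable and has $\sigma$-finite $(m-1)$-dimensional measure. Neither condition can be dropped. For $m=2$ the conclusion fails for a totally disconnected compact set of finite length, although such sets in the plane are removable for Lipschitz functions. We deduce a removability theorem for bounded multiplier rules in finite dimensions. For programs with equilibrium constraints and a nowhere dense feasible set, we determine the numbers of constraints for which a coderivative test at infeasible points forces metric regularity.

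**Keywords** Lagrange multipliers · Constraint qualification · Metric regularity · Removable set · Purely unrectifiable set · Mathematical programs with equilibrium constraints

**Mathematics Subject Classification** 49J53 · 49J52 · 90C33 · 28A75

## 1 Introduction

We study the family of problems

$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)+y\in\Lambda,\quad x+z\in\Omega. \tag{1}$$

Here $\Omega\subset X$ and $\Lambda\subset Y$ are closed subsets of nonzero Asplund spaces, and $f$ and $F$ are Lipschitz on an open set $U\subset X$. Let

$$\Gamma=\{(x,z,y): x\in U,\ x+z\in\Omega,\ F(x)+y\in\Lambda\}, \tag{2}$$

and fix $\bar p=(\bar x,0,0)\in\Gamma$. A Lagrange multiplier at $(x,z,y)\in\Gamma$ is a pair $(z^*,y^*)\in N(x+z;\Omega)\times N(F(x)+y;\Lambda)$ with $-z^*\in\partial f(x)+D^*F(x)(y^*)$.

Movahedian [1] introduced a condition (RCQ) that bounds all multipliers by a fixed multiple of the Lipschitz constant of $f$. She also introduced a condition (sRCQ1), which imposes the corresponding Fréchet inequality at all points of $\Gamma$ near $\bar p$ *except $\bar p$ itself*. For equilibrium constraints she used a variant (sRCQ) that omits all points with feasible $x$. These omissions suggest two questions.

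1. Does a multiplier bound extend across the omitted point? Does it extend across much larger sets, and does this depend on their geometry?
2. For which programs with equilibrium constraints does it extend across the whole feasible set?

Gauvin [2] characterized nonempty bounded multiplier sets of smooth programs by the Mangasarian–Fromovitz condition (MFCQ). Banach space and nonsmooth versions followed in [3, 4], and [1] made the bound explicit. In finite dimensions the best bound is a modulus of metric regularity. The usual neighborhood criteria for this modulus [5, 6] test every nearby point of the graph. Zheng and Ng [7] omit the solution set, but conclude only metric subregularity. Likewise, [1] derives only calmness from (sRCQ1).

Exceptional sets are well studied for single-valued functions. Besicovitch [8] removed sets of $\sigma$-finite length for continuous holomorphic functions, and Leobacher and Steinicke [9] obtained related results for continuous Lipschitz-type functions. The work closest to ours is by Kalmykov, Kovalev and Rajala [10]. They proved that closed totally disconnected subsets of $\mathbb R^m$ with finite $\mathcal H^{m-1}$ measure do not change the intrinsic metric. Hence locally Lipschitz functions with a uniform constant extend across them.

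In these results the exceptional set lies in the domain of a function. Ours lies in the graph of a multifunction. Its projection to the parameter space may separate that space even when the set is totally disconnected. Our main result, Theorem 3.2, shows that a set of the critical dimension $m-1$ is nevertheless removable if it has zero Favard measure. This includes the purely unrectifiable sets of $\sigma$-finite measure. The statement resembles David's solution of Vitushkin's conjecture [11], although the proof is unrelated and much simpler. Theorem 3.4 shows that the topological criterion of [10] fails for graphs. Theorems 4.1 and 4.2 apply these ideas to multipliers, and Theorem 5.1 answers the second question for nowhere dense feasible sets.

The main idea is to shear the graph by $(x,v)\mapsto(x,v+Ax)$. A small shear changes the regularity modulus only slightly. By the Besicovitch–Federer theorem, almost every shear makes the projection of an unrectifiable set of $\sigma$-finite measure so thin that almost all lines miss it. These lines can then be lifted to the graph. Collapsing unrectifiable sets by small perturbations is familiar in geometric measure theory [12]. To our knowledge it has not been applied to metric regularity.

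Section 2 collects the tools, and Sect. 3 treats general multifunctions. Section 4 returns to (1), and Sect. 5 deals with equilibrium constraints.

## 2 Preliminaries

We follow the notation of [5]. The symbols $\widehat N,\widehat\partial,\widehat D^*$ denote the Fréchet normal cone, subdifferential and coderivative, and $N,\partial,D^*$ their limiting versions. For Lipschitz $F$ one has $\widehat D^*F(x)(y^*)=\widehat\partial\langle y^*,F\rangle(x)$. Closed balls are written $\mathbb B(x;r)$, and $\mathcal H^k$ is Hausdorff measure.

In this section and the next, $X$ and $V$ are Banach spaces, $\pi:X\times V\to V$ is the projection, and $\Gamma\subset X\times V$ is any locally closed set. Put $\Gamma_v=\{x:(x,v)\in\Gamma\}$. For $p\in\Gamma$, let $\operatorname{reg}(\Gamma;p)\in[0,\infty]$ be the infimum of all $\kappa>0$ such that

$$d(x;\Gamma_{v'})\le\kappa\|v'-v\|\quad\text{for all }(x,v)\in\Gamma\text{ near }p\text{ and all }v'\text{ near }\pi(p). \tag{3}$$

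This is the Lipschitz modulus of $v\mapsto\Gamma_v$, or equivalently the modulus of metric regularity of the multifunction with graph $\Gamma$. It depends only on the germ of $\Gamma$ at $p$ and is upper semicontinuous in $p$. We call $\Gamma$ *open at $p$* if $\pi$ maps every neighborhood of $p$ in $\Gamma$ onto a neighborhood of $\pi(p)$. A finite modulus implies openness.

**Theorem 2.1** [5, Theorems 4.7 and 4.10] *Let $X$ and $V$ be Asplund. Then $\operatorname{reg}(\Gamma;p)$ is the infimum of all $\kappa>0$ such that $\|v^*\|\le\kappa\|x^*\|$ for all Fréchet normals $(x^*,v^*)$ to $\Gamma$ at all points near $p$. In finite dimensions it is also the infimum of all $\kappa>0$ for which this inequality holds on $N(p;\Gamma)$.*

For a bounded linear map $A:X\to V$, let $T_A(x,v)=(x,v+Ax)$. This map transforms a Fréchet normal $(x^*,v^*)$ into $(x^*-A^*v^*,v^*)$. Theorem 2.1 therefore gives, in Asplund spaces, the linear case of the Lyusternik–Graves estimate:

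$$\operatorname{reg}(\Gamma;p)\le\kappa,\quad\kappa\|A\|<1\quad\Longrightarrow\quad\operatorname{reg}(T_A\Gamma;T_Ap)\le\frac{\kappa}{1-\kappa\|A\|}. \tag{4}$$

Following [10], a set $Z\subset V$ is *metrically removable* if any $a,b\in V$ can be joined by curves that miss $Z\setminus\{a,b\}$ and have length arbitrarily close to $\|a-b\|$. This property passes to subsets.

**Theorem 2.2** [10, Lemma 3.1] *A set $Z$ is metrically removable if and only if it has empty interior and any $a,b\notin Z$ can be joined in $V\setminus Z$ by curves of length arbitrarily close to $\|a-b\|$.*

For example, a closed subspace $Z$ of codimension two is metrically removable. Given $a,b\notin Z$, choose $w$ near $a$ outside the hyperplanes $Z+\mathbb Ra$ and $Z+\mathbb Rb$, and use $[a,w]\cup[w,b]$. In particular, points are metrically removable when $\dim V\ge2$.

Let $0<k<d$. A set $E\subset\mathbb R^d$ is *purely $k$-unrectifiable* if it meets every Lipschitz image of $\mathbb R^k$ in an $\mathcal H^k$-null set. We call $E$ *$k$-Favard null* if, for each compact $K\subset E$, the set $L(K)$ is Lebesgue null for almost every linear map $L:\mathbb R^d\to\mathbb R^k$. The next theorem follows from the cited results by splitting a set into pieces of finite measure.

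**Theorem 2.3** [13, Theorems 18.1 and 7.7]

1. *(Besicovitch–Federer) A purely $k$-unrectifiable subset of $\mathbb R^d$ with $\sigma$-finite $\mathcal H^k$ measure is $k$-Favard null.*
2. *If $Z\subset\mathbb R^m$ has $\sigma$-finite $\mathcal H^{m-1}$ measure, then almost every line in any given direction meets $Z$ in a countable set.*

## 3 Removable sets for a general multifunction

**Definition 3.1** A set $E\subset X\times V$ is *removable* if the following holds for every $\kappa>0$ and every locally closed $\Gamma$ in which $\Gamma\setminus E$ is dense:

$$\operatorname{reg}(\Gamma;\cdot)\le\kappa\ \text{ on }\Gamma\setminus E\quad\Longrightarrow\quad\operatorname{reg}(\Gamma;\cdot)\le\kappa\ \text{ on }\Gamma.$$

Some density assumption is needed, since otherwise we could add an isolated point to $\Gamma$. The set $E$ need not be closed.

We begin with a lifting lemma. Such arguments are standard for Lipschitz quotient maps [14]. The treatment of countably many exceptional times is in the spirit of [8, 9].

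**Lemma 3.1** *Let $\gamma:[0,\ell]\to V$ be $1$-Lipschitz, let $(x_0,\gamma(0))\in\Gamma$, and let $\kappa,\varepsilon>0$. Suppose that*

$$D=\{(x,t)\in\mathbb B(x_0;\kappa\ell+\varepsilon)\times[0,\ell]:(x,\gamma(t))\in\Gamma\}$$

*is closed. Let $T\subset[0,\ell)$ be countable. For every $(x,t)\in D$ with $t<\ell$, assume that $\operatorname{reg}(\Gamma;(x,\gamma(t)))<\kappa$ if $t\notin T$, and that $\Gamma$ is open at $(x,\gamma(t))$ if $t\in T$. Then $d(x_0;\Gamma_{\gamma(\ell)})\le\kappa\ell+\varepsilon$.*

*Proof* Choose numbers $\varepsilon_\tau>0$, $\tau\in T$, with sum at most $\varepsilon$, and put $\theta(t)=\kappa t+\sum_{\tau<t}\varepsilon_\tau$. Order $D$ by

$$(x,t)\preceq(x',t')\iff\|x'-x\|\le\theta(t')-\theta(t).$$

Since $\theta$ is bounded and strictly increasing, every chain is a Cauchy net, and its limit is an upper bound in $D$. Hence there is a maximal element $(x,t)\succeq(x_0,0)$.

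Suppose that $t<\ell$. For $t'>t$ close to $t$ there is $x'\in\Gamma_{\gamma(t')}$ with $\|x'-x\|\le\kappa(t'-t)$ if $t\notin T$, and with $\|x'-x\|\le\varepsilon_t$ if $t\in T$. In both cases $\|x'-x\|\le\theta(t')-\theta(t)$. Thus $(x',t')\in D$, which contradicts maximality. So $t=\ell$. □

The set $D$ is automatically closed for small $\varepsilon$ and short paths starting near a given point of $\Gamma$. We use this without further comment. The lemma settles the case of sets described by their values alone.

**Theorem 3.1**

1. *If $\pi(E)$ is metrically removable, then $E$ is removable.*
2. *Let $X\ne\{0\}$ and let $Z$ be a proper closed subset of $V$. Then $X\times Z$ is removable if and only if $Z$ is metrically removable.*

*Proof* 1. Let $\Gamma$ and $\kappa$ be as in Definition 3.1, with the bound valid on $\Gamma\setminus E$. Put $Z=\pi(E)$. Since $Z$ has empty interior, (3) shows that every point of $\Gamma\setminus E$ is a limit of points of $\Gamma$ lying over $V\setminus Z$. Such points are therefore dense in $\Gamma$.

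Fix $p\in\Gamma$, and take $(x,v)\in\Gamma$ near $p$ and $v'$ near $\pi(p)$. For small $\varepsilon>0$, choose $(x_0,v_0)\in\Gamma$ with $v_0\notin Z$ and $\|x_0-x\|,\|v_0-v\|<\varepsilon$. Join $v_0$ to $v'$ by a curve of length at most $\|v'-v\|+2\varepsilon$ that avoids $Z$ before its endpoint. Lemma 3.1, with $\kappa+\varepsilon$ and $T=\emptyset$, gives

$$d(x;\Gamma_{v'})\le(\kappa+\varepsilon)(\|v'-v\|+2\varepsilon)+2\varepsilon .$$

Letting $\varepsilon\downarrow0$ proves (3).

2. Suppose that $X\times Z$ is removable. Fix $a\notin Z$, $R>0$ and a unit vector $e\in X$. For $v\notin Z$, let $\rho(v)$ be the infimum of the lengths of curves from $a$ to $v$ in $V\setminus Z$, and put $u=\min\{\rho,R\}$. This function is locally $1$-Lipschitz on $V\setminus Z$.

Let $\Gamma$ be the closure of $\{(u(v)e,v):v\notin Z\}$. Its modulus is at most $1$ outside $X\times Z$, and hence everywhere. Lifting $[a,b]$ from $(0,a)$ gives $d(0;\Gamma_b)\le\|b-a\|$ for every $b\in V$. Thus $V\setminus Z$ is dense, and $u(b)\le\|b-a\|$ for $b\notin Z$. Let $R\to\infty$ and apply Theorem 2.2. The converse is part 1. □

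Our main theorem makes no assumption on $\pi(E)$.

**Theorem 3.2** *Let $X=\mathbb R^n$ and $V=\mathbb R^m$, $m\ge2$, carry arbitrary norms. Every $(m-1)$-Favard null subset of $X\times V$ is removable. In particular, every purely $(m-1)$-unrectifiable set with $\sigma$-finite $\mathcal H^{m-1}$ measure is removable.*

*Proof* Let $E$ be $(m-1)$-Favard null. Suppose that $\Gamma\setminus E$ is dense in $\Gamma$ and that the modulus is at most $\kappa$ there. Fix $p\in\Gamma$ and $\kappa'>\kappa$. Choose a closed ball $B$ centered at $p$ such that $\Gamma\cap B$ is compact, and put

$$\Gamma'=\Gamma\cap\operatorname{int}B,\qquad K=\{q\in\Gamma\cap B:\operatorname{reg}(\Gamma;q)\ge\kappa'\}.$$

By upper semicontinuity, $K$ is a compact subset of $E$. The set $\Gamma'\setminus K$ is dense in $\Gamma'$.

*Step 1. For almost every $A\in\mathbb R^{m\times n}$, the set $Z_A=\pi(T_AK)$ has a null image under almost every $P\in\mathbb R^{(m-1)\times m}$.*

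Write a linear map $X\times V\to\mathbb R^{m-1}$ in block form $[Q\ \ P]$. Let $\mathcal N$ be the set of such maps under which $K$ has an image of positive measure. That measure is upper semicontinuous in the map, so $\mathcal N$ is a Borel set. It is null by assumption.

By Fubini's theorem, almost every $P$ has rank $m-1$ and has a null section $\{Q:[Q\ \ P]\in\mathcal N\}$. For such $P$, the linear map $A\mapsto PA$ is onto, so $\{A:[PA\ \ P]\in\mathcal N\}$ is null. Since $P(Z_A)=[PA\ \ P](K)$, a second application of Fubini's theorem proves the claim.

*Step 2. For these $A$, the set $Z_A$ is metrically removable.*

It is compact, and it has empty interior by Step 1. Let $a,b\notin Z_A$ be distinct. The matrices $P$ of rank $m-1$ with $P(Z_A)$ null are dense. We can therefore choose one whose kernel is spanned by a vector $w$ arbitrarily close to $b-a$. Next choose $a'$ arbitrarily close to $a$ with $Pa'\notin P(Z_A)$.

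The segment $[a',a'+w]$ misses $Z_A$. So do the short segments $[a,a']$ and $[a'+w,b]$, because $Z_A$ is closed. The claim follows from Theorem 2.2.

*Step 3.* Take $A$ as in Step 1 with $2\kappa'\|A\|<1$. By (4), the modulus of $T_A\Gamma'$ outside $T_AK$ is at most

$$\kappa_1=\frac{\kappa'}{1-\kappa'\|A\|}.$$

By Step 2 and Theorem 3.1, the set $T_AK$ is removable. Hence the same bound holds on all of $T_A\Gamma'$. Applying (4) with $-A$ gives

$$\operatorname{reg}(\Gamma;p)\le\frac{\kappa_1}{1-\kappa_1\|A\|}=\frac{\kappa'}{1-2\kappa'\|A\|}.$$

Let $A\to0$ through admissible matrices, and then let $\kappa'\downarrow\kappa$. This proves the first assertion. The second follows from Theorem 2.3(1). □

*Example 3.1* Let $C=\{\sum_{i\ge1}d_i4^{-i}:d_i\in\{0,3\}\}$. The four-corner Cantor set $C\times C$ has finite positive length and is purely $1$-unrectifiable [13]. Its linear copy

$$E=\{(s,\,s+2t,\,0):s,t\in C\}\subset\mathbb R\times\mathbb R^2$$

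is therefore removable. However, $\pi(E)=[0,3]\times\{0\}$ is a segment, which is not metrically removable in the plane [10, Lemma 3.2]. Thus Theorem 3.2 is not a consequence of any condition on $\pi(E)$ alone.

*Example 3.2* Let $D\subset\mathbb R^m$ be the closure of a bounded domain, $\Gamma=\{0\}\times D$ and $E=\{0\}\times\partial D$. The modulus is $0$ outside $E$ and infinite on $E$. A ball shows that unrectifiability cannot be dropped from Theorem 3.2. The von Koch snowflake domain, whose boundary is purely $1$-unrectifiable, shows that $\sigma$-finiteness cannot be dropped.

The rectifiable part of a $\sigma$-finite set can cause trouble only through a loss of openness.

**Theorem 3.3** *Let $E\subset\mathbb R^n\times\mathbb R^m$, $m\ge2$, have $\sigma$-finite $\mathcal H^{m-1}$ measure. If $\Gamma$ is open at each of its points and $\operatorname{reg}(\Gamma;\cdot)\le\kappa$ on $\Gamma\setminus E$, then $\operatorname{reg}(\Gamma;\cdot)\le\kappa$ on $\Gamma$.*

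*Proof* Fix $p\in\Gamma$, and take $(x,v)\in\Gamma$ near $p$ and $v'\neq v$ near $\pi(p)$. By Theorem 2.3(2), there are $w_k\to0$ such that each segment $[v+w_k,v'+w_k]$ meets $\pi(E)$ in a countable set. Openness gives $x_k\in\Gamma_{v+w_k}$ with $x_k\to x$. Lemma 3.1 then gives $x_k'\in\Gamma_{v'+w_k}$ with $\limsup_k\|x_k'-x\|\le\kappa\|v'-v\|$. A cluster point of $(x'_k)$ belongs to $\Gamma_{v'}$, which proves (3). □

By [10, Theorem 1.3] and Theorem 3.1, the set $E$ is removable whenever $\pi(E)$ is closed, totally disconnected and of finite $\mathcal H^{m-1}$ measure. It is natural to expect that the same conditions on $E$ itself suffice. They do not. An analogous failure for removability of convex functions appears in [15].

**Theorem 3.4** *There is a totally disconnected compact set $E\subset\mathbb R\times\mathbb R^2$ with $\mathcal H^1(E)<\infty$ that is not removable.*

*Proof* We use Euclidean norms. Call a segment in $\mathbb R\times\mathbb R^2$ *gentle* if $|\Delta x|<\|\Delta v\|$ along it.

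*The basic operation.* Let $q=(x_q,v_q)$ be an interior point of a gentle segment. In suitable orthonormal coordinates centered at $v_q$, the line containing the segment is $\{(x_q+sv_1,v_1,0)\}$ with $|s|<1$. Choose $0<\eta<1-|s|$. For small $r>0$, consider the graph of

$$u(v)=x_q+sv_1+\eta\max\{|v_1|-r/2,\,0\},\qquad v\in[-r,r]^2.$$

We call this graph a *sheet*. Its part over the boundary of the square is its *rim*, and the rest is its *inside*. The following properties are immediate.

- The function $u$ has Lipschitz constant less than $1$, and the sheet lies in $\mathbb B(q;2r)$.
- The rim is a closed polygon of gentle segments, with length less than $12r$. It does not meet the original line.
- The inside contains the open subsegment $J_q$ of that line on which $|v_1|<r/2$.

To *cut at $q$* means to delete $J_q$ and add the rim.

*Construction.* Let $E_0$ be a gentle segment. Suppose that $E_k$ is a finite union of gentle segments. Choose a nonempty finite set $Q_k\subset E_k$, containing no vertices, such that the components of $E_k\setminus Q_k$ have diameter less than $2^{-k}$. Then choose $r_k>0$ so small that:

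- the balls $\mathbb B(q;4r_k)$, $q\in Q_k$, are disjoint, and each meets $E_k$ in a diameter;
- $|Q_k|\,r_k\le2^{-k}$, and $r_k\le r_{k-1}/8$ if $k\ge1$;
- distinct components of $E_k$ are more than $6r_k$ apart.

Obtain $E_{k+1}$ by cutting at every $q\in Q_k$ with $r=r_k$. The new rims are disjoint from each other and from $E_k$. Hence the components of $E_{k+1}$ have diameter at most $4\cdot2^{-k}$. Put

$$E=\bigcap_k\overline{\bigcup_{j\ge k}E_j}.$$

This set is compact. Since $\sum_{j\ge k}2r_j<3r_k$, it lies within distance $3r_k$ of $E_k$. Every connected subset of $E$ thus lies within $3r_k$ of a single component of $E_k$, for every $k$. So $E$ is totally disconnected.

*Length.* The rims have total length at most $12\sum_k2^{-k}$, so $\bigcup_kE_k$ has finite length. Let $U_k=\bigcup_{q\in Q_k}\mathbb B(q;4r_k)$. The points lying in infinitely many $U_k$ form an $\mathcal H^1$-null set, because $\sum_k|Q_k|r_k<\infty$.

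Now suppose that $p\in E$ lies outside $U_k$ for all $k\ge k_0$. For these $k$ we have $d(p;E_{k+1})\le3r_{k+1}<2r_k$, while the rims added at step $k$ are at distance at least $2r_k$ from $p$. A nearest point of $E_{k+1}$ therefore belongs to $E_k$, and $d(p;E_k)\le d(p;E_{k+1})$. As these distances tend to zero, $p\in E_{k_0}$. Hence $\mathcal H^1(E)<\infty$.

*Nonremovability.* Let $\Gamma'$ be the union of $E$ and all the sheets. The sheets of step $k$ lie within $2r_k$ of $E_k$, so $\Gamma'$ is compact.

Every point of $\Gamma'\setminus E$ lies inside some sheet. Indeed, a rim point that is not in $E$ is deleted at a later step, and so belongs to some $J_q$. Through each point of $\Gamma'\setminus E$ there thus passes the graph of a $1$-Lipschitz function on an open set, and this graph is contained in $\Gamma'$. Every Fréchet normal at such a point satisfies $\|v^*\|\le|x^*|$. By Theorem 2.1, the modulus is at most $1$ on $\Gamma'\setminus E$.

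Let $\Gamma$ be the closure of $\Gamma'\setminus E$. It is nonempty because sheets have positive area, and it coincides with $\Gamma'$ outside $E$. At a point of $\Gamma$ where $\|v\|$ is maximal, $\Gamma$ is not open, so the modulus there is infinite. □

## 4 Bounded multipliers for a general constraint system

From now on, $\Gamma$ is the set (2), $V=X\times Y$ and $v=(z,y)$. The map $v\mapsto\Gamma_v$ is the feasible set mapping of (1).

The change of variables $(x,z,y)\mapsto(x,x+z,F(x)+y)$ is a bi-Lipschitz map of $\Gamma$ onto $U\times\Omega\times\Lambda$. Substituting it into the definition of a Fréchet normal shows that $(x^*,z^*,y^*)\in\widehat N((x,z,y);\Gamma)$ if and only if

$$z^*\in\widehat N(x+z;\Omega),\qquad y^*\in\widehat N(F(x)+y;\Lambda),\qquad x^*-z^*\in\widehat D^*F(x)(y^*). \tag{5}$$

In finite dimensions the same description holds with the limiting constructions; compare [1, Theorem 3.3 and Corollary 3.1]. The conditions of [1] concern the inequality

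$$\|(z^*,y^*)\|\le\kappa\|x^*\|. \tag{6}$$

Our $\kappa$ is the reciprocal of the constant $c$ used there.

**Definition 4.1** Let $p=(x,z,y)\in\Gamma$ and $\kappa>0$.

1. (RCQ) holds at $p$ with constant $\kappa$ if the limiting version of (5) implies (6).
2. (BLCQ) holds at $p$ with constant $\kappa$ if, for every locally $l$-Lipschitz $f$ for which $x$ locally solves (1), the multiplier set is nonempty and bounded by $\kappa l$.
3. (sRCQ1) holds at $\bar p$ with constant $\kappa$ if (5) implies (6) at all points of $\Gamma\setminus\{\bar p\}$ near $\bar p$.

Condition (MFCQ) requires that the limiting version of (5), with $x^*=0$, forces $(z^*,y^*)=0$.

**Lemma 4.1** *In finite dimensions, each of (RCQ) and (BLCQ) holds at $p$ with constant $\kappa$ if and only if $\operatorname{reg}(\Gamma;p)\le\kappa$. Moreover, (MFCQ) holds if and only if this modulus is finite.*

*Proof* The assertions on (RCQ) and (MFCQ) follow from Theorem 2.1 and the closedness of $N(p;\Gamma)$. The equivalence with (BLCQ) is [1, Theorem 4.4], and we check the constant. Under (RCQ), multipliers exist by [1, Theorem 4.3]. They are bounded by $\kappa l$ because subgradients of $f$ have norm at most $l$.

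Conversely, let $(x^*,z^*,y^*)$ satisfy the limiting version of (5). The function $f(u)=\max\{0,\langle x^*,x-u\rangle\}$ is minimized at $x$, has Lipschitz constant $\|x^*\|$, and has the subgradient $-x^*$ at $x$. So $(z^*,y^*)$ is a multiplier, and (BLCQ) gives (6). □

**Theorem 4.1** *Let $X$ and $Y$ be finite dimensional, and put $m=\dim X+\dim Y$. Let $W$ be relatively open in $\Gamma$, and let $E\subset W$ be $(m-1)$-Favard null with $W\setminus E$ dense in $W$. If (BLCQ) holds with constant $\kappa$ at every point of $W\setminus E$, then it holds with constant $\kappa$ at every point of $W$.*

*Proof* Apply Theorem 3.2 to $W$ and use Lemma 4.1. □

Suppose, for instance, that the points of $\Gamma$ where (MFCQ) fails form a nonempty, nowhere dense, $(m-1)$-Favard null set. Then the best (BLCQ) constants at the remaining points are unbounded near each of these points.

For systems of equations, the exceptional set can be placed in the decision space.

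**Corollary 4.1** *Let $U\subset\mathbb R^n$ be open, $n\ge k\ge2$, and let $F:U\to\mathbb R^k$ be Lipschitz. Let $E\subset U$ be purely $(k-1)$-unrectifiable with $\sigma$-finite $\mathcal H^{k-1}$ measure. If*

$$\|y^*\|\le\kappa\|x^*\|\qquad\text{for all }y^*\in\mathbb R^k\text{ and }x^*\in D^*F(x)(y^*)$$

*holds for every $x\in U\setminus E$, then it holds for every $x\in U$.*

*Proof* The part of the graph of $F$ over $E$ is a bi-Lipschitz copy of $E$. It has dense complement in the graph because $n\ge k$. Apply Theorems 2.1 and 3.2. □

*Example 4.1* Let $X=\Omega=\mathbb R^n$, $Y=\mathbb R^k$, $\Lambda=\{y:y_1\le0\}$ and $F(x)=(\|x\|,0,\dots,0)$, with Euclidean norms. Then (RCQ) holds with constant $1$ outside the subspace $\{x=0,\ y_1=0\}$, and (MFCQ) fails on this subspace. Its dimension is $n+k-1$. So the dimension in Theorem 4.1 is critical for constraint systems as well.

A single omitted point can be handled in any Asplund spaces, without normal compactness assumptions.

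**Theorem 4.2** *Condition (sRCQ1) holds at $\bar p$ if and only if the feasible set mapping is Lipschitz-like there. The infimum of its constants is $\operatorname{reg}(\Gamma;\bar p)$. In finite dimensions, (sRCQ1), (MFCQ), (RCQ) and (BLCQ) are equivalent at $\bar p$.*

*Proof* By Theorem 2.1, (sRCQ1) holds with every $\kappa>\operatorname{reg}(\Gamma;\bar p)$. Conversely, (sRCQ1) with constant $\kappa$ bounds the modulus by $\kappa$ at all points of $\Gamma\setminus\{\bar p\}$ near $\bar p$. The point $\bar p$ is not isolated in $\Gamma\cong U\times\Omega\times\Lambda$, and $\dim V\ge2$. Theorem 3.1 therefore gives $\operatorname{reg}(\Gamma;\bar p)\le\kappa$. The last assertion follows from Lemma 4.1. □

*Remark 4.1* In [1, Example 4.3], the system $|x_1|\le0$ in $\mathbb R^2$ is used to separate (sRCQ1) from (RCQ). The inequality is verified there only for $x_1\ne0$, and it fails at the points $(0,x_2)$. The example thus concerns the weaker condition in which all feasible points are omitted. We study that condition next.

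## 5 Application to nonsmooth mathematical programs with equilibrium constraints

Consider the constraints

$$g(x)\le0,\qquad h(x)=0,\qquad G(x)\ge0,\quad H(x)\ge0,\quad G(x)^TH(x)=0,\qquad x\in\Omega.$$

We assume finitely many Lipschitz constraint functions on an Asplund space. As in [1], near a feasible point $\bar x$ the system takes the form (1) with $F(\bar x)=0$ and

$$\Lambda=\mathbb R_-^{n_I}\times\{0\}^{n_E}\times\mathcal C^{n_B},\qquad\mathcal C=\{(s,t)\in\mathbb R_+^2:st=0\}.$$

Here $n_I$ counts the active inequalities, and $n_B$ counts the pairs with $G_i(\bar x)=H_i(\bar x)=0$. The number $n_E$ counts the equations together with the remaining pairs, each of which locally reduces to one equation. Let $S=\Omega\cap F^{-1}(\Lambda)$.

**Definition 5.1** Condition (sRCQ) holds with constant $\kappa$ if (5) implies (6) at all $(x,z,y)\in\Gamma$ near $\bar p$ with $x\notin S$.

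This is the condition of [1, Definition 5.1], with complementary slackness for $g$ imposed at $\bar x$ rather than at the test point. It says nothing in the interior of $S$, so we assume that $S$ is nowhere dense.

**Theorem 5.1** *Let $n_I+n_E+n_B\ge1$.*

1. *Suppose that $n_E\ge1$ and $n_E+n_B\ge2$. If $S$ is nowhere dense near $\bar x$ and (sRCQ) holds with constant $\kappa$, then $\operatorname{reg}(\Gamma;\bar p)\le\kappa$. If $X$ is finite dimensional, (RCQ) and (BLCQ) then hold at $\bar p$ with constant $\kappa$.*
2. *For every other triple $(n_I,n_E,n_B)$, there is a finite dimensional system with $\Omega=X$ and nowhere dense $S$ that satisfies (sRCQ) but not (MFCQ).*

*Proof* 1. We work in a small neighborhood of $\bar p$. The set $E=\{(x,z,y)\in\Gamma:x\in S\}$ is closed and nowhere dense in $\Gamma\cong U\times\Omega\times\Lambda$. By Theorem 2.1, the modulus is at most $\kappa$ outside $E$. On $E$, the $n_E$ components of $y$ that perturb equations vanish. If $n_E\ge2$, then $\pi(E)$ lies in a closed subspace of codimension two, and Theorem 3.1 applies.

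Now let $n_E=1$ and $n_B\ge1$. Denote the equation by $h=0$, its perturbation by $y_h$, and one biactive pair by $(G_1,H_1)$. Put

$$\phi=(h,\ \min\{G_1,H_1\}):U\to\mathbb R^2.$$

We first show that $\phi$ is metrically regular near $\bar x$. For $\eta\in\mathbb R^2$, define $v(x,\eta)=(\bar x-x,y)\in V$ as follows. The entry of $y$ belonging to $h$ is $-\eta_1$. The entries belonging to $G_1$ and $H_1$ are both $-\eta_2$. Every other entry is $-F_i(x)$. Then

$$x\in\Gamma_{v(x,\phi(x))},\qquad\text{and}\qquad x'\in\Gamma_{v(x,\eta)}\ \Longrightarrow\ \phi(x')=\eta .$$

The map $v$ is continuous, vanishes at $(\bar x,0)$, and is Lipschitz in $\eta$ with a fixed constant $c_0$. For $x_0\notin S$ near $\bar x$, apply (3) at the point $(x_0,v(x_0,\phi(x_0)))\notin E$. It follows that the graph of $\phi$ has modulus at most $c_0\kappa$ at $(x_0,\phi(x_0))$. Since $\phi(S)=\{0\}$ and $S$ is nowhere dense, Theorem 3.1 extends this bound to all points near $\bar x$.

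In particular, $h$ takes both signs near each of its zeros close to $\bar x$. On $\Gamma$ we have $y_h=-h(x)$. By varying $x$ with $x+z$ and $F(x)+y$ fixed, we see that every point of $\Gamma$ with $y_h=0$ is a limit of points with $y_h>0$ and of points with $y_h<0$. All points with $y_h\ne0$ lie outside $E$.

It remains to verify (3). Suppose first that $v$ and $v'$ lie in the same closed half-space bounded by $\{y_h=0\}$. Replace $(x,v)$ by an arbitrarily close point of $\Gamma$ over the corresponding open half-space. The segment from its projection to $v'$ can meet the hyperplane only at its endpoint, so Lemma 3.1 gives (3) in the limit. If $v$ and $v'$ lie on opposite sides, split $[v,v']$ at the hyperplane and apply this argument twice. Thus $\operatorname{reg}(\Gamma;\bar p)\le\kappa$, and Lemma 4.1 gives the last assertion.

2. We use Euclidean norms and $\bar x=0$. An inequality $-|\xi|\le0$ in a new variable $\xi$ can be appended to any example. It is always satisfied, and for $\mu\ge0$ every Fréchet subgradient of $-\mu|\xi|$ has absolute value $\mu$. So appending it preserves (sRCQ), the nowhere density of $S$, and the failure of (MFCQ).

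The one-dimensional systems $|t|=0$ and $|t|\le0$ now cover all cases with $n_B=0$. It remains to treat $n_I=n_E=0$ and $b:=n_B\ge1$.

For $u\in\mathbb R^b$, let $\bar u$ be the mean of its entries and let $Pu=u-\bar u\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Put $\tau=1+1/(1+2b)$, and let $\theta$ be the distance function of $(-\infty,0]\cup\{\tau^j:j\in\mathbb Z\}$. Then $(1+2b)\theta(s)\le s$ for $s>0$. Also, $\theta$ is positive with slope $1$ on intervals accumulating at $0$. For $x=(u,w,t)\in\mathbb R^b\times\mathbb R^b\times\mathbb R$, define

$$\psi(u)=\theta(\bar u)-\frac{\|Pu\|}{2b},\qquad G(x)=u+\big(|t|+\min\{0,\|w\|-\psi(u)\}\big)\mathbf 1,\qquad H(x)=w .$$

The closed set $S$ lies in the null set $\{w_1=0\}\cup\{G_1=0\}$, so it is nowhere dense.

*(MFCQ) fails.* Let $s>0$ lie in an open interval on which $\theta$ is positive with slope $1$. Near $(s\mathbf 1,0,0)$,

$$\frac1b\sum_iG_i(x)=\text{const}+\frac{\|Pu\|}{2b}+\|w\|+|t| ,$$

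so this function has a local minimum there. The vector $(\mathbf 1,0)$ is a Fréchet normal to $\Lambda$ at $(0,s\mathbf 1)$. Hence (5) holds with $x^*=0$, $z^*=0$ and $y^*=(\mathbf 1,0)$ at points of $\Gamma$ tending to $\bar p$. Therefore (MFCQ) fails at $\bar p$.

*(sRCQ) holds.* Every Fréchet normal $(\lambda,\mu)$ to $\Lambda$ satisfies $\mu_i=0$ whenever $\lambda_i>0$. With $\sigma=\sum_i\lambda_i$, we have

$$\langle\lambda,G\rangle+\langle\mu,H\rangle=\langle\lambda,u\rangle+\langle\mu,w\rangle+\sigma|t|+\sigma\min\{0,\|w\|-\psi(u)\}. \tag{7}$$

Suppose that (sRCQ) fails. Then there are unit normals $(\lambda^k,\mu^k)\to(\lambda,\mu)$ and infeasible points $(u^k,w^k,t^k)$ at which the corresponding functions (7) have Fréchet subgradients $(u_k^*,w_k^*,t_k^*)\to0$. Write $\sigma_k=\sum_i\lambda_i^k\to\sigma$.

If $\sigma<0$, then $|t_k^*|=|\sigma_k|\not\to0$ for large $k$. If $\sigma=0$, the nonlinear terms in (7) have Lipschitz constants tending to zero, so $(u_k^*,w_k^*)\to(\lambda,\mu)\ne0$. Hence $\sigma>0$.

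For large $k$, the function (7) is thus the minimum of two functions. A Fréchet subgradient of a minimum is a Fréchet subgradient of each function attaining it. If $\|w^k\|\ge\psi(u^k)$, this gives $u_k^*=\lambda^k$, which is impossible for large $k$. So $\|w^k\|<\psi(u^k)$.

Varying $u$ orthogonally to $\mathbf 1$ gives $\|Pu_k^*-P\lambda^k\|\le\sigma_k/(2b)$. Hence $\|P\lambda\|\le\sigma/(2b)$, and $\lambda_i\ge\sigma/b-\sigma/(2b)>0$ for every $i$. It follows that $\mu^k=0$ for large $k$. If $w^k\ne0$, then $\|w_k^*\|=\sigma_k$, which is again impossible for large $k$.

Thus $w^k=0$ and $\psi(u^k)>0$. The latter gives $\bar u^k>0$ and $\|Pu^k\|<2b\,\theta(\bar u^k)$, so

$$G_i(u^k,0,t^k)\ge\bar u^k-\|Pu^k\|-\theta(\bar u^k)\ge\bar u^k-(1+2b)\theta(\bar u^k)\ge0 .$$

Since $H(u^k,0,t^k)=0$, the point is feasible. This contradiction proves (sRCQ). □

*Remark 5.1* Inequalities play no role in the classification. With no equation, no number of biactive pairs is enough. With one equation, a single biactive pair is enough, and (sRCQ) is then no weaker than the Lipschitz-like property when $S$ is nowhere dense.

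## 6 Conclusion

In finite dimensions, a uniform bound on the regularity modulus, and hence on Lagrange multipliers, extends across every Favard null set of codimension one relative to the parameter space, provided its complement is dense in the graph. This covers purely unrectifiable sets of $\sigma$-finite measure, even when their projections are not removable. Total disconnectedness cannot replace unrectifiability. The punctured condition (sRCQ1) is exactly the Lipschitz-like property. For equilibrium constraints with a nowhere dense feasible set, Theorem 5.1 decides when testing infeasible points suffices.

We have not characterized all removable subsets of $X\times V$. Pure unrectifiability is not necessary: by [10] and Theorem 3.1, a Cantor set of positive length on a line in $\{0\}\times\mathbb R^2$ is removable. Together with Theorem 3.4, this shows that a full characterization must account for how the rectifiable pieces are arranged.
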